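\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\dto}{\Rightarrow}
\title{The Exact Law of In-Sample Markowitz Losses\\ and the Stability of Their Quantiles under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Historical Value-at-Risk is a sample quantile of portfolio losses. When Markowitz weights are fitted to the same returns, these losses are dependent and no longer follow the law of a future loss. We find their exact joint distribution for multivariate $t_\nu$ returns, and for every Gaussian scale mixture. With $n$ observations, $d$ free weights and a known centre, the standardized losses are distributed as $\sqrt{\tau_i}\,z_i/(1+K\tau_i)$. Here the $\tau_i$ are the mixing variables, $K$ is the $(d+1)$-th order statistic of $n$ explicit scalars, and all but one of the independent $z_i$ are standard normal. For $\nu>2$ and $d=o(n)$, the whole loss vector is therefore close in total variation to an i.i.d.\ sample from a light-tailed law.

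We use this law to determine all three terms of Lakshminarayan's Q-Q decomposition $\hat q_\alpha(\hat w)-q_\alpha(w_0)=D_1+D_2+D_3$ at the Markowitz direction. For $d=o(n)$, and apart from one explicit curve of pairs $(\nu,\alpha)$, the classical quantile central limit theorem holds if and only if $d\ll\sqrt n$ for $\nu>4$, $d\ll\sqrt n/\log n$ for $\nu=4$, and $d\ll n^{3/2-4/\nu}$ for $2<\nu<4$. It thus fails in every dimension when $\nu\le8/3$. For a known centre we also prove a recentred limit theorem for all $\nu>0$ and $d/n\to\gamma<1$.
\end{abstract}

\section{Notation}

\begin{itemize}
\item $R_1,\dots,R_n\in\mathbb R^p$: Returns with location $\mu$ and scatter $\Sigma$; $\sigma(w)=(w^\top\Sigma w)^{1/2}$
\item $\mathcal W$: Affine set of admissible weights, of dimension $d$
\item $w_0$, $\hat w$: Population and sample Markowitz weights; $\sigma_0=\sigma(w_0)$, $\hat\sigma=\sigma(\hat w)$
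\item $r=\hat\sigma^2/\sigma_0^2-1$: Relative excess variance of $\hat w$
\item $Y_i=-\hat w^\top(R_i-\mu)/\hat\sigma$: Standardized in-sample losses
\item $\hat G$, $\hat y$: Empirical distribution function and sample $\alpha$-quantile of $Y_1,\dots,Y_n$
\item $q_\alpha(w)$, $\hat q_\alpha(w)$: Population and sample $\alpha$-quantiles of $-w^\top R$
\item $f$, $q$: Density and $\alpha$-quantile of the standard $t_\nu$ law; $\varsigma^2=\alpha(1-\alpha)/f(q)^2$
\item $\phi$, $\Phi$: Standard normal density and distribution function
\item $\|\cdot\|$, $\|\cdot\|_F$: Euclidean and Frobenius norms
\item $\dto$: Convergence in law; $X_n\simeq X_n'$ means $X_n/X_n'\pto1$
\end{itemize}

\section{Introduction}

Bahadur's representation \cite{Bahadur}, sharpened by Kiefer \cite{Kiefer}, linearizes a quantile of an i.i.d.\ sample. Lakshminarayan \cite{Lak} considers a portfolio with estimated weights and splits the error of its Value-at-Risk (VaR) into a directional term $D_1$, a linear empirical term $D_2$ and a remainder $D_3$. That paper also singles out the tangent space $\{h:h^\top\mu=0,\ h^\top\Sigma w_0=0\}$, along which $D_1$ vanishes to first order. Its estimator is left abstract. It is assumed to be $\sqrt n$-consistent, it is not assumed to move in the tangent space, and it is simulated by adding Gaussian noise to $w_0$.

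The Markowitz estimator \cite{Markowitz}, which motivates that work, differs in three ways. It lies in the tangent space exactly. It is not $\sqrt n$-consistent when $\nu\le4$. It is also chosen to make small the very losses whose quantile is then taken. We therefore ask: \emph{what is the law of the sample $-\hat w^\top R_1,\dots,-\hat w^\top R_n$, and when does its quantile behave like that of a fixed portfolio?}

For Gaussian returns, Wishart theory gives exact laws for the weights and the frontier \cite{KanSmith,Bodnar}, and Besson \cite{Besson} obtains analogues for matrix-variate $t$ data. Independent $t_\nu$ vectors lack this structure, and the results we know for them are asymptotic. El Karoui \cite{EK10,EK13} finds first-order limits of the in-sample and realized variances for elliptical returns when $d$ is proportional to $n$. In fixed dimension, Fonseca \cite{Fonseca} notes that the excess variance is exactly quadratic in $\hat w-w_0$. That paper gives its rate $n^{4/\nu-2}$ for $2<\nu<4$, and the factor $(\nu-2)/(\nu-4)$ for $\nu>4$.

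In-sample losses are least squares residuals. For linear models with i.i.d.\ errors, Mammen \cite{Mammen} shows that a bias dominates the residual empirical process when $d^2/n\to\infty$; see also \cite{ChenLockhart}. In our problem the errors and regressors share a heavy-tailed scale, which changes the threshold. Bounds that hold uniformly over directions apply to any estimator. The recent bound of Ahidar-Coutrix \cite{AC} on the probability-scale remainder has order $(d/n)^{3/4}\sqrt{\log n}$, which is $o(n^{-1/2})$ when $d^3\log^2n=o(n)$.

Two features of our answer have precedents. Shrinkage by a deterministic factor $1/(1+\kappa\tau_i)$ is a familiar first-order approximation in leave-one-out analysis \cite{EKBBLY} and in sketching \cite{LeJeune}. The conditional law of our variable $K$ appears in \cite{GSC} as the law of a quadratic form in an inverse \emph{complex} Wishart matrix.

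\section{Our Contribution}

We show that the shrinkage approximation becomes an identity in law for the entire real loss vector, once $\kappa$ is replaced by an order statistic and a single coordinate is modified. To our knowledge this identity is new. It needs no moments and no limit, and it reduces a $d$-dimensional estimation problem to one with a single estimated scalar.

The identity yields a total variation approximation by an independent sample for all $d=o(n)$. This applies to every statistic of the losses at once. From it we obtain limit laws for $D_1$, $D_2$ and $D_3$, and a necessary and sufficient condition for the classical limit theorem. In particular, $D_3$ is negligible at scale $n^{-1/2}$ whenever $d=o(n^{3/4})$. We claim no novelty for the behaviour of $r$ in fixed dimension, or for its first-order limit in proportional dimension. Both are recovered along the way.

\section{Preliminaries and Assumptions}

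\begin{itemize}
\item[(A1)] $R_i=\mu+\sqrt{\tau_i}\,\Sigma^{1/2}\varepsilon_i$. The matrix $\Sigma$ is positive definite, and the $\varepsilon_i$ are i.i.d.\ $N(0,I_p)$ and independent of the positive variables $\tau_1,\dots,\tau_n$.
\item[(A2)] $\mathcal W$ is a nonrandom affine subspace with $0\notin\mathcal W$ and $1\le d\le n-2$. On $\mathcal W$, $w_0$ minimizes $\sigma(w)$ and $\hat w$ minimizes $\sum_i\{w^\top(R_i-\tilde\mu)\}^2$. Either $\tilde\mu=\mu$ (\emph{known centre}) or $\tilde\mu=\bar R$ (\emph{sample centre}).
\item[(A3)] The $\tau_i$ are i.i.d.\ copies of $\tau=\nu/\chi^2_\nu$, so that $R_i\sim t_\nu(\mu,\Sigma)$. The numbers $\nu$ and $\alpha\in(1/2,1)$ are fixed, while $p,d,\mu,\Sigma,\mathcal W$ may vary with $n$.
\item[(A4)] $w^\top\mu$ is constant on $\mathcal W$.
\end{itemize}

The exact law uses only (A1) and (A2). All limit statements assume (A3). We use (A4) only for $D_1$ and the total error. It holds for Markowitz's constraints, which fix $w^\top\mathbf 1$ and $w^\top\mu$. It also holds for the budget constraint alone when $\mu=0$. This covers the simulation design of \cite{Lak}, whose equal weights are the minimum-variance portfolio.

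\subsection{Reduction to a Gaussian matrix}

Optimality of $w_0$ gives $h^\top\Sigma w_0=0$ for all $h\in\mathcal W-w_0$. Hence $\sigma_0^2r=\sigma(\hat w-w_0)^2$, and under (A4) the error $\hat w-w_0$ lies in the tangent space of \cite{Lak}.

Choose a basis $w_1,\dots,w_d$ of $\mathcal W-w_0$ such that $w_j^\top\Sigma w_k=\sigma_0^2\mathbf 1\{j=k\}$ for $0\le j,k\le d$. The entries $Z_{ij}=-w_j^\top(R_i-\mu)/(\sigma_0\sqrt{\tau_i})$ form an $n\times(d+1)$ standard Gaussian matrix, independent of $T=\operatorname{diag}(\tau_i)$. Put
\[
M=T\ \ \text{(known centre)},\qquad M=T^{1/2}(I_n-n^{-1}\mathbf 1\mathbf 1^\top)T^{1/2}\ \ \text{(sample centre)},
\]
and let $S=Z^\top MZ$, which is almost surely invertible. For $w=\sum_j\beta_jw_j$ with $\beta_0=1$, we have $\sigma(w)=\sigma_0\|\beta\|$, and the sample criterion is $\sigma_0^2\beta^\top S\beta$. Its minimizer is $S^{-1}e/(e^\top S^{-1}e)$, where $e=(1,0,\dots,0)^\top$. Consequently
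\begin{equation}\label{reduce}
u=\frac{S^{-1}e}{\|S^{-1}e\|},\qquad g=Zu,\qquad Y=T^{1/2}g,\qquad 1+r=\frac1{(e^\top u)^2}=\frac{\|Su\|^2}{(u^\top Su)^2},
\end{equation}
where the first two equations define $u$ and $g$.

Since $q_\alpha(w)=-w^\top\mu+\sigma(w)q$, the components of \cite{Lak} are
\begin{equation}\label{comp}
D_1=\sigma_0q\,(\sqrt{1+r}-1),\qquad D_2=\hat\sigma\,\frac{\alpha-\hat G(q)}{f(q)},\qquad D_3=\hat\sigma(\hat y-q)-D_2 .
\end{equation}
Thus the joint law of $(Y,r)$ determines the whole decomposition.

\subsection{The damping parameter}

Let $h_\kappa(t)=\kappa t/(1+\kappa t)$, and define
\[
H(\kappa)=\E h_\kappa(\tau),\qquad \rho(\kappa)=\frac{\E h_\kappa(\tau)^2}{H(\kappa)},\qquad \kappa_n=H^{-1}(d/n).
\]
Lemma~\ref{moments} in the Appendix shows that $\rho$ extends continuously to zero, with $\rho(0)=(1-\nu/2)_+$. It also gives $\kappa_n\sim\frac{\nu-2}{\nu}\frac dn$ when $\nu>2$ and $d=o(n)$. For a standard normal $z$ independent of $\tau$, the variable $\sqrt\tau z/(1+\kappa\tau)$ has distribution function
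\begin{equation}\label{G}
G_\kappa(t)=\E\,\Phi(t\eta_\kappa),\qquad \eta_\kappa=\tau^{-1/2}+\kappa\tau^{1/2}.
\end{equation}
Here $G_0$ is the $t_\nu$ law. For $\kappa>0$ the law $G_\kappa$ is sub-Gaussian, because $\eta_\kappa\ge2\sqrt\kappa$.

\section{Main Result and Organization of the Paper}

Let $V_1,\dots,V_n$ be i.i.d.\ and independent of $T$, with $\Prob(V_i\le t)=t/(1+t)$ for $t\ge0$.

\begin{theorem}[Exact law]\label{exact}
Assume (A1) and (A2). Let $M$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $o_i$. Let $K$ be the $(d+1)$-th smallest of the numbers $V_i/\lambda_i\in(0,\infty]$, attained at the index $J$. Given $(T,V)$, let $z_1,\dots,z_n$ be independent, where $z_J$ has density $t^2\phi(t)$ and the others are standard normal. Then, conditionally on $T$,
\[
Y\overset{\rm law}{=}T^{1/2}\sum_{i=1}^n\frac{z_i}{1+K\lambda_i}\,o_i .
\]
In particular, for the known centre, $K$ is the $(d+1)$-th smallest of the $V_i/\tau_i$, and
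\begin{equation}\label{rep}
(Y_i)_{i\le n}\overset{\rm law}{=}\Bigl(\frac{\sqrt{\tau_i}\,z_i}{1+K\tau_i}\Bigr)_{i\le n}.
\end{equation}
\end{theorem}

The conditional law of $r$ given $(T,Y)$ is also explicit; see \eqref{xdens}.

\begin{theorem}[Approximation by an independent sample]\label{TV}
Let $\nu>2$ and $d=o(n)$, with either centre. Let $z_1,\dots,z_n$ be i.i.d.\ standard normal and independent of $T$. Then the total variation distance between the laws of
\[
(\tau_i,Y_i)_{i\le n}\qquad\text{and}\qquad\Bigl(\tau_i,\frac{\sqrt{\tau_i}\,z_i}{1+\kappa_n\tau_i}\Bigr)_{i\le n}
\]
tends to zero.
\end{theorem}

Sections~\ref{sec:exact} and~\ref{sec:TV} prove these theorems. Section~\ref{sec:comp} analyzes the three components, and Section~\ref{sec:stab} combines them into the sharp stability theorem. Section~\ref{sec:general} treats infinite variance and proportional dimension.

\section{The Joint Law of the Losses and the Excess Variance}\label{sec:exact}

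Throughout this section we condition on $T$. The law of $Z$ is invariant under rotations of $\mathbb R^n$, so we work in the basis $(o_i)$ and take $M=\operatorname{diag}(\lambda_i)$. For an index set $I$, write $\lambda_I=\prod_{j\in I}\lambda_j$. Let $c_i=\sum_{|I|=d,\ i\notin I}\lambda_I$, which is positive. Define the quadratic forms
\[
A=\sum_i\lambda_ig_i^2,\qquad B=\sum_i\lambda_i^2g_i^2,\qquad A_*=\sum_ic_i\lambda_ig_i^2,\qquad B_*=\sum_ic_i\lambda_i^2g_i^2,
\]
and define $\Delta_0,\Delta_1$ by
\begin{equation}\label{Delta}
\Delta_0=d!\,AB_*/B,\qquad \Delta_0+d\Delta_1=d!\,A_* .
\end{equation}

\subsection{Replacing the estimated direction by a fixed one}

\begin{lemma}[Change of measure]\label{tilt}
We have $\Delta_0,\Delta_1\ge0$. Let $g^\circ\sim N(0,I_n)$ and $\xi\sim N(0,I_d)$ be independent. For every bounded measurable $\psi$,
\begin{equation}\label{tilteq}
\E\psi(g,r)=\E\left[\psi\Bigl(g^\circ,\frac{B\|\xi\|^2}{A^2}\Bigr)\,\frac{\Delta_0+\Delta_1\|\xi\|^2}{(A^2+B\|\xi\|^2)^{(d+1)/2}}\right],
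\end{equation}
where the forms on the right are evaluated at $g^\circ$.
\end{lemma}

\begin{proof}
By \eqref{reduce}, $(g,r)$ is a function $\Xi(Z,u)$. For orthogonal $O$, replacing $(Z,e)$ by $(ZO^\top,Oe)$ replaces $u$ by $Ou$ and leaves $\Xi$ unchanged. The law of $(g,r)$ is therefore the same for every unit vector $e$, and we may take $e$ uniform on the sphere and independent of $Z$.

Given $Z$, the vector $u$ is then the direction of an $N(0,S^{-2})$ vector. Integrating out the radius shows that its density with respect to the uniform law is $\det S/\|Su\|^{d+1}$; this is the angular Gaussian density \cite{Tyler}. This weight is also unchanged by $(Z,u)\mapsto(ZO^\top,Ou)$. Rotating $u$ to the first coordinate vector, again denoted by $e$, gives
\[
\E\psi(g,r)=\E\bigl[\psi(\Xi(Z,e))\,\det S\,/\,\|Se\|^{d+1}\bigr].
\]
Write $Z=[g^\circ,W]$, $v=Mg^\circ/\sqrt B$ and $\xi=W^\top v$. Since $\|v\|=1$, the vector $\xi$ is standard normal and independent of $g^\circ$. Also $Se=(A,\sqrt B\,\xi)$, so $\|Se\|^2=A^2+B\|\xi\|^2$ and $\Xi(Z,e)=(g^\circ,B\|\xi\|^2/A^2)$. It remains to compute $\E[\det S\mid g^\circ,\xi]$.

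Given $(g^\circ,\xi)$, we have $W=v\xi^\top+W_\perp$, where the columns of $W_\perp$ are i.i.d.\ $N(0,I_n-vv^\top)$. Multiplying $W$ on the right by an orthogonal matrix preserves $\det S$ and the law of $W_\perp$. We may thus suppose that $\xi=(\|\xi\|,0,\dots,0)^\top$. By the Cauchy--Binet formula,
\[
\det S=\sum_{|I|=d+1}\lambda_I\det(Z_I)^2,
\]
where $Z_I$ consists of the rows indexed by $I$. This is a nonnegative quadratic form in the first column of $W$. That column has mean $\|\xi\|v$ and is independent of the others. Hence $\E[\det S\mid g^\circ,\xi]=\Delta_0'+\Delta_1'\|\xi\|^2$ for some nonnegative functions $\Delta_0',\Delta_1'$ of $g^\circ$.

Two evaluations identify these functions. First, expansion along the first column gives $\E[\det(Z_I)^2\mid g^\circ]=d!\sum_{i\in I}(g_i^\circ)^2$. Averaging over $\xi$ therefore yields $\Delta_0'+d\Delta_1'=d!\,A_*$.

Second, at $\xi=0$ the matrix $S$ is block diagonal, and $\det S=A\det(W_\perp^\top MW_\perp)$. For $|I|=d$,
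\[
\E\det\{(W_\perp)_I\}^2=d!\det(I_d-v_Iv_I^\top)=d!\sum_{i\notin I}v_i^2 .
\]
Cauchy--Binet now gives $\Delta_0'=d!\,A\sum_ic_iv_i^2=d!\,AB_*/B$. These are the equations \eqref{Delta}.
\end{proof}

\subsection{Proof of Theorem~\ref{exact}}

\begin{proof}
We integrate $\xi$ out of \eqref{tilteq}. The denominator there is that of the Poisson kernel of a half-space, whose Fourier transform is $k\mapsto e^{-A\|k\|}$ \cite[Chapter~I]{SteinWeiss}. In polar coordinates, with $\omega$ uniform on the unit sphere of $\mathbb R^d$, Fourier inversion reads
\[
\Pi:=\frac{(d-1)!\,A}{(A^2+B\|\xi\|^2)^{(d+1)/2}}=\int_0^\infty\kappa^{d-1}e^{-\kappa A}\,\E_\omega e^{\mathrm i\kappa\sqrt B\,\omega^\top\xi}\,d\kappa .
\]
The constant is checked by setting $\xi=0$.

Put $\mathcal I_j=\int_0^\infty\kappa^je^{-\kappa A-\kappa^2B/2}d\kappa$. For real $s$,
\[
\E_\xi e^{\mathrm is\omega^\top\xi}=e^{-s^2/2},\qquad \E_\xi\bigl[(d-\|\xi\|^2)e^{\mathrm is\omega^\top\xi}\bigr]=s^2e^{-s^2/2}.
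\]
Fubini's theorem, followed by one integration by parts, gives
\[
\E_\xi[(d-\|\xi\|^2)\Pi]=B\,\mathcal I_{d+1},\qquad \E_\xi[\|\xi\|^2\Pi]=d\,\mathcal I_{d-1}-B\,\mathcal I_{d+1}=A\,\mathcal I_d .
\]
By \eqref{Delta}, the weight in \eqref{tilteq} equals $\Pi\{(B_*/B)(d-\|\xi\|^2)+(A_*/A)\|\xi\|^2\}$. The density of $g$ with respect to $N(0,I_n)$ is therefore
\[
A_*\mathcal I_d+B_*\mathcal I_{d+1}=\sum_i\int_0^\infty c_i\kappa^d\lambda_i(1+\kappa\lambda_i)g_i^2\,e^{-\kappa A-\kappa^2B/2}\,d\kappa .
\]
Set $z_j=(1+\kappa\lambda_j)g_j$, so that $\|g\|^2+2\kappa A+\kappa^2B=\|z\|^2$. The Lebesgue density of $g$ becomes
\begin{equation}\label{mix}
\sum_i\int_0^\infty
\left[\frac{\lambda_i}{(1+\kappa\lambda_i)^2}\cdot\frac{c_i\kappa^d}{\prod_{j\ne i}(1+\kappa\lambda_j)}\right]
\left[z_i^2\prod_j(1+\kappa\lambda_j)\phi(z_j)\right]d\kappa .
\end{equation}
Now $\Prob(V_j/\lambda_j\le\kappa)=\kappa\lambda_j/(1+\kappa\lambda_j)$. In the first bracket, the first factor is the density of $V_i/\lambda_i$ at $\kappa$. The second factor is the probability that exactly $d$ of the other ratios lie below $\kappa$. The first bracket is thus the joint density of $(K,J)$ at $(\kappa,i)$. The second bracket is the density of the vector described in the theorem, given $(K,J)=(\kappa,i)$.
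\end{proof}

\paragraph{A check in the Gaussian case.}
For $M=I_n$, the theorem says that $\|g\|^2$ is the product of a $\chi^2_{n+2}$ variable and the square of an independent $\mathrm{Beta}(n-d,d+1)$ variable. Regression theory gives instead the independent product of $\chi^2_{n-d}$ and $\mathrm{Beta}(\frac{n-d+1}2,\frac d2)$. The duplication formula shows that the two Mellin transforms agree.

\subsection{The excess variance given the losses}

From now on $A$ and $B$ are evaluated at $g$, and we write
\[
r=x\,B/A^2 .
\]
By Lemma~\ref{tilt}, the conditional density of $x$ given $(T,g)$ is proportional to
\begin{equation}\label{xdens}
x^{d/2-1}e^{-x/2}\,(\Delta_0+\Delta_1x)\,(1+xB/A^2)^{-(d+1)/2},\qquad x>0 .
\end{equation}

\begin{lemma}\label{xlemma}
(i) We always have $\{\E(x-d/(1+r))^2\}^{1/2}\le\sqrt{2d+4}+2$.

(ii) Suppose that $d$ is fixed, $B/A^2\to0$ and $\max_i\lambda_i/\sum_i\lambda_i\to0$. Then the law \eqref{xdens} converges to $\chi^2_d$ in total variation.
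\end{lemma}

\begin{proof}
(i) The conditional law of $t=\log x$ is a mixture, over $k\in\{d,d+2\}$, of densities proportional to $e^{-\Psi(t)}$, where $2\Psi(t)=-kt+e^t+(d+1)\log(1+e^tB/A^2)$. Differentiating,
\[
2\Psi'=x+\frac{(d+1)r}{1+r}-k,\qquad 2\Psi''=x+\frac{(d+1)r}{(1+r)^2}\le2\Psi'+k .
\]
Under each component, integration by parts gives $\E\Psi'=0$ and $\E(\Psi')^2=\E\Psi''\le k/2$. Finally, $2\Psi'$ differs from $x-d/(1+r)$ by at most $2$.

(ii) Counting ordered tuples gives $(\sum_j\lambda_j-d\max_j\lambda_j)_+^d\le d!\,c_i\le(\sum_j\lambda_j)^d$, so $\max c_i/\min c_i\to1$. Hence $1+d\Delta_1/\Delta_0=(A_*/A)/(B_*/B)\to1$. Divide \eqref{xdens} by $\Delta_0$ and apply dominated convergence.
\end{proof}

\section{Approximation by an Independent Sample}\label{sec:TV}

For the sample centre, $T-M$ is positive semidefinite of rank one, with $\|T-M\|_F=\bar\tau=n^{-1}\sum_i\tau_i$. For either centre, the decreasingly ordered values therefore interlace:
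\begin{equation}\label{interlace}
\tau_{[1]}\ge\lambda_{[1]}\ge\tau_{[2]}\ge\lambda_{[2]}\ge\dots\ge\tau_{[n]}\ge\lambda_{[n]} .
\end{equation}

\begin{lemma}[Localization of $K$]\label{Klemma}
For every $\nu>0$ and either centre, if $d/n\to\gamma\in[0,1)$, then $\log(K/\kappa_n)=O_P(d^{-1/2})$.
\end{lemma}

\begin{proof}
The ratios $V_i/\tau_i$ are i.i.d.\ with distribution function $H$. By \eqref{interlace}, $H(K)$ lies stochastically between the uniform order statistics of ranks $d+1$ and $d+2$. Their beta laws give $\log\{H(K)/H(\kappa_n)\}=O_P(d^{-1/2})$. They also give $\Prob(K\le\bar\kappa)\to1$ for any fixed $\bar\kappa$ with $H(\bar\kappa)>\gamma$. To conclude, note that $\kappa H'(\kappa)/H(\kappa)=1-\rho(\kappa)$, which is bounded away from zero on $(0,\bar\kappa]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TV}]
Here $\E\tau<\infty$, $\kappa_n\to0$, $\rho(\kappa_n)\to0$ and $K\pto0$. Total variation distances are bounded, so it suffices to show that conditional distances tend to zero in probability.

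\emph{Step 1: removing the exceptional coordinate.} Given $(T,K)$, the vector $z$ of Theorem~\ref{exact} has density $\sum_i\pi_iz_i^2$ with respect to $N(0,I_n)$, where $\pi_i=\Prob(J=i\mid T,K)$. By Cauchy--Schwarz, its distance from $N(0,I_n)$ is at most $(\sum_i\pi_i^2)^{1/2}$.

Put $\tilde c_i=c_i/\sum_{|I|=d}\lambda_I$. Then $0\le\tilde c_i\le1$ and $\sum_i(1-\tilde c_i)=d$. By \eqref{mix}, $\pi_i$ is proportional to $\tilde c_i\lambda_i/(1+K\lambda_i)$. On the event $K\le1$, \eqref{interlace} gives
\[
\sum_i\frac{\tilde c_i\lambda_i}{1+K\lambda_i}\ge\sum_ih_1(\lambda_i)-d\ge\sum_ih_1(\tau_i)-1-d\simeq nH(1).
\]
The sum of squares of the terms on the left is at most $\sum_i\tau_i^2$, which is $o_P(n^2)$ because $\E\tau<\infty$. Thus $\sum_i\pi_i^2\pto0$, and we may replace the conditional law of $g$ by $N(0,(I_n+KM)^{-2})$.

\emph{Step 2: replacing $KM$ by $\kappa_nT$.} For positive definite $P_1,P_2$, the Kullback--Leibler divergence of $N(0,P_2^{-2})$ from $N(0,P_1^{-2})$ is $\frac12\sum_j(s_j^2-1-\log s_j^2)$, where the $s_j$ are the singular values of $P_1P_2^{-1}$. Also $\sum_j(s_j-1)^2\le\|P_1P_2^{-1}-I_n\|_F^2$. By Pinsker's inequality, the distance between the two laws tends to zero whenever this Frobenius norm does.

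We apply this twice. By \eqref{interlace} and Lemma~\ref{Klemma},
\[
\|(I_n+KM)(I_n+\kappa_nM)^{-1}-I_n\|_F^2\le\Bigl(\frac K{\kappa_n}-1\Bigr)^2\sum_ih_{\kappa_n}(\tau_i)^2=O_P(\rho(\kappa_n)),
\]
since the sum has mean $d\rho(\kappa_n)$. Moreover,
\[
\|(I_n+\kappa_nM)(I_n+\kappa_nT)^{-1}-I_n\|_F\le\kappa_n\bar\tau\pto0 .
\]
Hence the conditional law of $g$ may be replaced by $N(0,(I_n+\kappa_nT)^{-2})$. Since $Y=T^{1/2}g$, this proves the theorem.
\end{proof}

\section{The Three Components at the Markowitz Direction}\label{sec:comp}

In this section $\nu>2$ and $d=o(n)$, with either centre. By Theorem~\ref{TV} and a maximal coupling, we may compute as if $Y_i=\sqrt{\tau_i}z_i/(1+\kappa_n\tau_i)$ with i.i.d.\ standard normal $z_i$.

\subsection{Component $D_1$: the cost of estimating the direction}

\begin{proposition}\label{D1}
We have $r\pto0$, so that $D_1\simeq\sigma_0qr/2$ under (A4). If $d\to\infty$, then $x\simeq d$. If $d$ is fixed, then $x\dto\chi^2_d$, asymptotically independently of $(T,Y)$. Moreover:
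\begin{enumerate}
\item[(i)] If $\nu>4$, then $r\simeq\dfrac{\nu-2}{\nu-4}\,\dfrac xn$.
\item[(ii)] If $\nu=4$, then $r\simeq\dfrac xn\log\min(\sqrt n,\,n/d)$.
\item[(iii)] If $2<\nu<4$, put $a=\nu/2$ and $d_*=\Gamma(a+1)^{1/a}n^{1-1/a}/(a-1)$. When $d/d_*\to s\in[0,\infty)$,
\[
\frac{d_*^2\,r}{x}\dto\sum_{j\ge1}\frac{z_j^2}{(s+\Gamma_j^{1/a})^2},
\]
where the $\Gamma_j$ are the arrival times of a unit Poisson process independent of the $z_j$. When $d/d_*\to\infty$, we have $r\simeq(a-1)^a\,\Gamma(2-a)\,(d/n)^{a-1}$.
\end{enumerate}
For $\nu\le4$ we also have $r/\kappa_n\pto\infty$.
\end{proposition}

\begin{proof}
For the known centre, $A=\sum_iY_i^2$ and $B=\sum_i\tau_iY_i^2$. For the sample centre, $Y_i$ is replaced by $Y_i-\bar Y$ in both sums. Since $\bar Y=O_P(n^{-1/2})$, this changes $A$ and $\sqrt B$ by $O_P(1)$. Dominated convergence gives $\E|Y_1^2-\tau_1z_1^2|\to0$. Hence, for either centre,
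\[
A\simeq n\E\tau\sim d/\kappa_n,\qquad B\simeq B_n:=\sum_i\frac{\tau_i^2z_i^2}{(1+\kappa_n\tau_i)^2},\qquad r\simeq\frac{xB_n}{(n\E\tau)^2}.
\]
As $\E[\kappa_n^2B_n]=d\rho(\kappa_n)$, we get $dB/A^2\pto0$. Lemma~\ref{xlemma}(i) gives $x=O_P(d)$, so $r\pto0$. The two claims about $x$ now follow from Lemma~\ref{xlemma}, since $\max_i\tau_i=o_P(n)$. Passing to subsequences shows that $d/x=O_P(1)$ for every sequence $d$.

By truncation and the law of large numbers, $B_n/n\pto\E\tau^2\in(0,\infty]$. For $\nu\le4$ the limit is infinite, which gives $r/\kappa_n\pto\infty$. For $\nu>4$ it gives (i), because $\E\tau^2/(\E\tau)^2=(\nu-2)/(\nu-4)$.

For (ii), $\E\tau=2$ and the density of $\tau$ is asymptotic to $4t^{-3}$. Let $t_n=\sqrt{n\log n}$ and $l_n=\min(t_n,1/\kappa_n)$. With probability tending to one, no $\tau_i$ exceeds $t_n$. Restricted to $\tau_i\le t_n$, a summand of $B_n$ has mean asymptotic to $4\log l_n$. Its second moment is at most $3\E\min(\tau,l_n)^4=O(l_n^2)$. For large $n$,
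\[
\frac{l_n^2}{n\log^2l_n}\le\frac{t_n^2}{n\log^2t_n}\to0 .
\]
Chebyshev's inequality gives $B_n\simeq4n\log l_n$, and $\log l_n\sim\log\min(\sqrt n,n/d)$.

For (iii), put $a_n=n\E\tau/d_*$. Then $n\Prob(\tau>a_nt)\to t^{-a}$ and $\kappa_na_n\sim d/d_*$. The point process of the pairs $(\tau_i/a_n,z_i)$ converges on $(0,\infty]\times\mathbb R$ to that of the pairs $(\Gamma_j^{-1/a},z_j)$. The terms with $\tau_i\le\epsilon a_n$ contribute $O(\epsilon^{2-a})$ to the mean of $B_n/a_n^2$, uniformly in $n$. If $d/d_*\to s$, it follows that $B_n/a_n^2$ converges in law to the stated series, which is almost surely positive and finite.

If $d/d_*\to\infty$, Lemma~\ref{moments} shows that the mean of $\kappa_n^2B_n=\sum_ih_{\kappa_n}(\tau_i)^2z_i^2$ has order $(d/d_*)^a\to\infty$. Its variance is at most three times its mean. Hence $r\simeq\rho(\kappa_n)$, and Lemma~\ref{moments} evaluates this quantity.
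\end{proof}

\subsection{Components $D_2$ and $D_3$: in-sample bias and remainder}

Define
\[
b_1=\frac{q(\nu+q^2)}{\nu-1},\qquad b_2=b_1\,\frac{2\nu+(5-\nu)q^2}{2(\nu-1)} .
\]

\begin{proposition}\label{D23}
Let $\delta=\hat y-q=(D_2+D_3)/\hat\sigma$. There are variables $(N_n,\zeta_n)\dto(N,\zeta)$, with $N\sim N(0,\varsigma^2)$ and $\zeta\sim N(0,1)$ independent, such that
\[
\delta=\frac{N_n}{\sqrt n}-\{b_1+o_P(1)\}\kappa_n,\qquad
\frac{D_3}{\hat\sigma}=\zeta_n\sqrt{\frac{|\delta|}{nf(q)}}+\{b_2+o_P(1)\}\kappa_n^2 .
\]
\end{proposition}

\begin{proof}
Differentiating \eqref{G} gives $G_\kappa'(t)=\E[\eta_\kappa\phi(t\eta_\kappa)]$ and $G_\kappa''(t)=-t\E[\eta_\kappa^3\phi(t\eta_\kappa)]$, together with
\[
\partial_\kappa G_\kappa(t)=t\,\E[\sqrt\tau\,\phi(t\eta_\kappa)],\qquad \partial_\kappa G_\kappa'(t)=\E[\sqrt\tau\,(1-t^2\eta_\kappa^2)\phi(t\eta_\kappa)] .
\]
All four functions are continuous on $\{\kappa\ge0,\ t>0\}$, because $\E\sqrt\tau<\infty$. Given $\sqrt\tau z=t$, the variable $1/\tau$ is gamma with shape $(\nu+1)/2$ and rate $(\nu+t^2)/2$. At $\kappa=0$ we therefore have $\partial_\kappa G=fb$ and $\partial_\kappa G'=(fb)'$, where $b(t)=t(\nu+t^2)/(\nu-1)$.

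Let $k=\lceil n\alpha\rceil$. Then $U=G_{\kappa_n}(\hat y)$ is the $k$-th uniform order statistic, so $\sqrt n(U-\alpha)\dto N(0,\alpha(1-\alpha))$ and $\hat y\pto q$. The mean value theorem gives
\[
U-\alpha=\{f(q)+o_P(1)\}\delta+\{f(q)b_1+o_P(1)\}\kappa_n ,
\]
which is the first expansion.

Put $m=U-G_{\kappa_n}(q)$, so that $m\simeq f(q)\delta\pto0$. The distribution function of $\sqrt n(U-\alpha)$ converges uniformly to a continuous limit, and $G_{\kappa_n}(q)$ is nonrandom. Hence $1/|m|=O_P(\sqrt n)$. Given $U$, the variable $k-n\hat G(q)$ has the law
\[
1+\mathrm{Bin}(k-1,\,m/U)\ \text{ if }m>0,\qquad -\mathrm{Bin}(n-k,\,|m|/(1-U))\ \text{ if }m<0 .
\]
Its conditional mean is $nm+O_P(1+\sqrt n|m|)$, and its conditional variance is $\simeq n|m|\pto\infty$. The central limit theorem, applied conditionally on $U$, gives $\alpha-\hat G(q)=m-\zeta_n'\sqrt{|m|/n}$. Here $\zeta_n'$ is asymptotically standard normal and asymptotically independent of $U$. By \eqref{comp},
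\begin{equation}\label{D3split}
f(q)D_3/\hat\sigma=\zeta_n'\sqrt{|m|/n}+\{f(q)\delta-m\}.
\end{equation}
Expand $m=\int_q^{\hat y}G_{\kappa_n}'(t)\,dt$ about $(\kappa,t)=(0,q)$. With all functions evaluated at $q$,
\begin{align*}
f\delta-m&=-(fb)'\kappa_n\delta-\tfrac12f'\delta^2+o_P(\kappa_n^2+\delta^2)\\
&=\{fbb'+\tfrac12f'b^2+o_P(1)\}\kappa_n^2+O_P(\kappa_nn^{-1/2}+n^{-1}).
\end{align*}
Since $f'/f=-(\nu+1)q/(\nu+q^2)$, we have $bb'+b^2f'/(2f)=b_2$. Finally, $2\kappa_nn^{-1/2}\le n^{-1/8}\kappa_n^2+n^{-7/8}$ and $n^{-7/8}=o_P(\sqrt{|m|/n})$. The last error term is thus absorbed by the two main terms of \eqref{D3split}.
\end{proof}

The remainder has three regimes. If $d=o(\sqrt n)$, then $n^{3/4}D_3/\sigma_0\dto\zeta\sqrt{|N|/f(q)}$. This is Kiefer's limit for a fixed direction, and it holds even when $\hat w$ is not $\sqrt n$-consistent. If $\sqrt n\ll d\ll n^{2/3}$, then $D_3/\sigma_0$ is asymptotically normal on the scale $\sqrt d/n$. If $d\gg n^{2/3}$, then $D_3/(\sigma_0\kappa_n^2)\pto b_2$.

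\section{Main Stability Theorem}\label{sec:stab}

Define the critical dimension and, for $\nu>4$, the drift coefficient by
\[
\bar d_n=\begin{cases}n^{3/2-4/\nu},&2<\nu<4,\\ \sqrt n/\log n,&\nu=4,\\ \sqrt n,&\nu>4,\end{cases}
\qquad
\theta=\frac{q(\nu-2)\{\nu(7-\nu)-2(\nu-4)q^2\}}{2\nu(\nu-1)(\nu-4)} .
\]

\begin{theorem}[Sharp stability threshold]\label{stab}
Assume (A1)--(A4), $\nu>2$ and $d=o(n)$, with either centre. If $\nu>4$, assume $\theta\ne0$. Let $\mathcal E_n=\sqrt n\,\{\hat q_\alpha(\hat w)-q_\alpha(w_0)\}/\sigma_0$. Then
\[
\mathcal E_n\dto N(0,\varsigma^2)\qquad\text{if and only if}\qquad d/\bar d_n\to0 .
\]
In particular, for $2<\nu\le8/3$ this convergence fails for every sequence $d\ge1$. If $d/\bar d_n\to\infty$, then $\mathcal E_n\pto+\infty$ for $\nu\le4$, and $\mathcal E_n\simeq\theta d/\sqrt n$ for $\nu>4$.
\end{theorem}

\begin{proof}
By \eqref{comp} and Propositions~\ref{D1} and~\ref{D23},
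\[
\mathcal E_n=N_n'+X_n,\qquad X_n=\sqrt n\,\bigl[\{q/2+o_P(1)\}r-\{b_1+o_P(1)\}\kappa_n\bigr],
\]
where $N_n'=\sqrt{1+r}\,N_n\dto N(0,\varsigma^2)$.

Let $\nu>4$. Then $X_n=O_P(d/\sqrt n)$. Along any subsequence with $d\to\infty$,
\[
X_n=\frac d{\sqrt n}\Bigl\{\frac q2\,\frac{\nu-2}{\nu-4}-b_1\frac{\nu-2}\nu+o_P(1)\Bigr\}=\frac d{\sqrt n}\{\theta+o_P(1)\}.
\]
All the claims for $\nu>4$ follow.

Let $\nu\le4$. Since $r/\kappa_n\pto\infty$, we have $X_n\simeq q\sqrt n\,r/2$, so $X_n>0$ with probability tending to one. If $\mathcal E_n$ and $N_n'$ have the same limit law, then $\E[\arctan(N_n'+X_n)-\arctan N_n']\to0$. Tightness of $N_n'$ then forces $X_n\pto0$. The converse is Slutsky's theorem. Thus the stated convergence is equivalent to $\sqrt n\,r\pto0$.

It remains to read the size of $\sqrt n\,r$ from Proposition~\ref{D1}, passing to subsequences as needed. For $\nu=4$ and $d\le\sqrt n$, its exact order in probability is $d\log n/\sqrt n=d/\bar d_n$. For $\nu=4$ and $d>\sqrt n$, its order is $d\log(n/d)/\sqrt n$, and both this quantity and $d/\bar d_n$ diverge. For $\nu<4$ and $d=O(d_*)$, its exact order is $d\sqrt n/d_*^2\asymp d/\bar d_n$. For $\nu<4$ and $d/d_*\to\infty$, both $\sqrt n\,r$ and $d/\bar d_n$ are of larger order than $n^{2/\nu-1/2}\to\infty$.
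\end{proof}

\section{Infinite Variance and Proportional Dimension}\label{sec:general}

Outside the range of Theorem~\ref{TV} we use the exact law directly. Suppose that $d/n\to\gamma\in[0,1)$, and put
\[
\kappa_\infty=H^{-1}(\gamma),\qquad y_n=G_{\kappa_n}^{-1}(\alpha),\qquad y=G_{\kappa_\infty}^{-1}(\alpha),\qquad
\ell(\kappa,t)=\frac{\E[h_\kappa(\tau)\,t\eta_\kappa\phi(t\eta_\kappa)]}{\E[h_\kappa(\tau)\{1-h_\kappa(\tau)\}]} .
\]

\begin{theorem}\label{general}
Let the centre be known, let $\nu>0$, and let $d/n\to\gamma\in[0,1)$.
\begin{enumerate}
\item[(a)] We have $\sqrt n(\hat y-y_n)\dto N(0,\varsigma_\gamma^2)$. Here $\varsigma_0=\varsigma$, and for $\gamma>0$,
\[
\varsigma_\gamma^2=\frac{\operatorname{Var}\bigl[\mathbf 1\{z\le y\eta_{\kappa_\infty}\}-\ell(\kappa_\infty,y)\,\mathbf 1\{V\le\kappa_\infty\tau\}\bigr]}{G_{\kappa_\infty}'(y)^2},
\]
where $\tau$, $V$ and the standard normal $z$ are independent.
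\item[(b)] If $d\to\infty$, then $\hat\sigma^2/\sigma_0^2\pto1/\{1-\rho(\kappa_\infty)\}$. In particular, for $1\ll d\ll n$,
\[
\hat\sigma/\sigma_0\pto\max\bigl(1,\sqrt{2/\nu}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Realize \eqref{rep} from i.i.d.\ triples $(\tau_i,V_i,z_i)$ with normal $z_i$, by redrawing $z_J$. Let $P$ be the law of a triple and $P_n$ the empirical law before the redraw. Lemma~\ref{Klemma} gives $K\pto\kappa_\infty$.

(a) Let $C_{t,\kappa}=\{\sqrt\tau z\le t(1+\kappa\tau)\}$. Then $\sup_t|\hat G(t)-P_nC_{t,K}|\le1/n$ and $PC_{t,\kappa}=G_\kappa(t)$. These sets are half-planes in the variables $(\sqrt\tau z,\tau)$. They form a VC class, which is Glivenko--Cantelli and Donsker \cite{vdVW}. Their indicators are continuous in $L_2(P)$ as functions of $(t,\kappa)$. It follows that $\hat y\pto y>0$. The $Y_i$ have no ties almost surely, so $\hat G(\hat y)=\alpha+O(1/n)$. Asymptotic equicontinuity now gives
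\[
G_K(\hat y)-\alpha=-(P_n-P)C_{y,\kappa_\infty}+o_P(n^{-1/2}).
\]
Since $\kappa\,\partial_\kappa\eta_\kappa=h_\kappa(\tau)\eta_\kappa$, we have $\ell(\kappa,t)=\partial_\kappa G_\kappa(t)/H'(\kappa)$. By Cauchy's mean value theorem, for some $\tilde\kappa$ between $K$ and $\kappa_n$,
\[
G_K(\hat y)-G_{\kappa_n}(\hat y)=\ell(\tilde\kappa,\hat y)\{H(K)-d/n\}.
\]
The variable $H(K)$ is the $(d+1)$-th order statistic of the uniform variables $H(V_i/\tau_i)$. If $\gamma=0$, then $H(K)-d/n=O_P(\sqrt d/n)$ and $|\ell(\kappa,t)|\le1/\{1-\rho(\kappa)\}$, so the last display is $o_P(n^{-1/2})$. If $\gamma>0$, equicontinuity of the uniform empirical process gives
\[
H(K)-d/n=-(P_n-P)\{V\le\kappa_\infty\tau\}+o_P(n^{-1/2}),
\]
and $\ell(\tilde\kappa,\hat y)\pto\ell(\kappa_\infty,y)$. Finally, $G_\kappa'(t)$ is positive and continuous on $\{\kappa\ge0,\ t>0\}$ by bounded convergence. Hence $G_{\kappa_n}(\hat y)-\alpha=\{G_{\kappa_\infty}'(y)+o_P(1)\}(\hat y-y_n)$. Combining these identities with the central limit theorem proves (a).

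(b) By \eqref{rep},
\[
KA=\sum_ih_K(\tau_i)\{1-h_K(\tau_i)\}z_i^2,\qquad K^2B=\sum_ih_K(\tau_i)^2z_i^2 .
\]
Redrawing $z_J$ changes each sum by $O_P(1)$. Since $K/\kappa_n\pto1$, replacing $K$ by $\kappa_n$ changes every term by a factor $1+o_P(1)$, uniformly in $i$. The resulting i.i.d.\ sums have means $d\{1-\rho(\kappa_n)\}$ and $d\rho(\kappa_n)$, and variances at most $3d$. Writing $\rho=\rho(\kappa_\infty)$, we obtain $dB/A^2\pto\rho/(1-\rho)^2$.

Lemma~\ref{xlemma}(i) gives $x/d=1/(1+r)+o_P(1)$. Since $r=(x/d)\,dB/A^2$, it follows that $r=O_P(1)$ and $r(1+r)\pto\rho/(1-\rho)^2$. Therefore $r\pto\rho/(1-\rho)$. The last claim uses $\rho(0)=(1-\nu/2)_+$.
\end{proof}

\section{Discussion}

\subsection{What the tangent space provides}

For $2<\nu\le4$, Proposition~\ref{D1} gives $nr\pto\infty$. The Markowitz weights then violate the $\sqrt n$-consistency hypothesis of \cite{Lak}, even in fixed dimension. The tangent-space property makes $D_1$ quadratic in the weight error, and this preserves the normal limit for all $\nu>8/3$. With a consistent density estimate, the normal interval proposed in \cite{Lak} has nominal asymptotic coverage when $d/\bar d_n\to0$. Under the conditions of Theorem~\ref{stab}, its coverage tends to zero when $d/\bar d_n\to\infty$. For $2<\nu<8/3$ this happens already with one free weight.

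\subsection{The sign of the error}

Optimization is known to make the in-sample variance too small \cite{EK10}. The in-sample quantile can err in either direction relative to $q_\alpha(w_0)$. Formula \eqref{rep} explains why: the fit suppresses the losses with large $\tau_i$, while all losses are multiplied by $\hat\sigma/\sigma_0>1$. For $2<\nu\le4$ the second effect dominates at every fixed level $\alpha$, and for $\nu\ge7$ the first does. Between these values the sign depends on $\alpha$. At $\nu=5$, the coefficient $\theta$ is about $0.62$, $0.28$ and $-3.19$ for $\alpha=0.90$, $0.95$ and $0.99$.

\subsection{Inference for the portfolio actually held}

Suppose that $\mu$ and $\nu$ are known. Then
\[
\frac{\hat q_\alpha(\hat w)+\hat w^\top\mu}{q_\alpha(\hat w)+\hat w^\top\mu}=\frac{\hat y}{q}.
\]
By \eqref{rep}, this pivot can be sampled exactly from $O(n)$ scalar random variables, whatever the number of assets. Inverting it gives finite-sample confidence sets for $q_\alpha(\hat w)$. By Theorem~\ref{general}(a), the corrected estimator $-\hat w^\top\mu+\{\hat q_\alpha(\hat w)+\hat w^\top\mu\}q/y_n$ is asymptotically normal about $q_\alpha(\hat w)$ on the scale $\hat\sigma/\sqrt n$. This holds for every $\nu>0$ and $\gamma<1$.

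\subsection{Scope}

The proofs rely on the Gaussian scale mixture and on nonrandom equality constraints. Without (A4), $D_1$ gains the term $-(\hat w-w_0)^\top\mu$, and the results on $Y$, $r$, $D_2$ and $D_3$ are unchanged. On the curve $\theta=0$, the condition $d=o(\sqrt n)$ remains sufficient, but we have not determined the threshold. Theorem~\ref{general} is proved for the known centre only.

\appendix
\section{Moments of the Damping Factor}

\begin{lemma}\label{moments}
Let $a=\nu/2$ and $j\in\{1,2\}$. As $\kappa\downarrow0$,
\[
\E h_\kappa(\tau)^j\sim\begin{cases}\kappa^j\,\E\tau^j,&a>j,\\ a^a\kappa^a\log(1/\kappa),&a=j,\\ a^a\,\Gamma(j-a)\,\kappa^a,&a<j.\end{cases}
\]
Consequently $\rho(\kappa)\to(1-a)_+$. If $a>1$ and $d=o(n)$, then $\kappa_n\sim(a-1)d/(an)$.
\end{lemma}

\begin{proof}
The first case is monotone convergence. The density of $\tau$ is $a^at^{-a-1}e^{-a/t}/\Gamma(a)$, so the substitution $s=\kappa t$ gives
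\[
\E h_\kappa(\tau)^j=\frac{a^a\kappa^a}{\Gamma(a)}\int_0^\infty s^{j-a-1}(1+s)^{-j}e^{-a\kappa/s}\,ds .
\]
For $a<j$ the integral tends to $\Gamma(j-a)\Gamma(a)/\Gamma(j)$. For $a=j$ it equals $\log(1/\kappa)+O(1)$. In both cases $\Gamma(j)=1$. The remaining claims follow by taking ratios and using $\E\tau=a/(a-1)$.
\end{proof}

\end{document}
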